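# Spectral Bandits Without Repeats: Minimax Regret on Every Graph and Adaptation to Unknown Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral bandits model recommendation and advertising with payoffs that are smooth on a graph. In these applications an item is usually used once, so the learner has to find the best $T$ items. We determine the minimax regret of this problem, up to logarithmic factors, for every weighted graph, every smoothness level, every supply of items, and every horizon up to half of the supply. The answer is a formula in the eigenvalues of the reduced Laplacians of the graph, and a polynomial-time algorithm attains it. We then show that the learner need not know the smoothness. When $T$ is a constant fraction of the supply, adapting to the unknown norm of the payoff function, or to the unknown number of relevant eigenvectors, costs only logarithmic factors and an additive $\sqrt T$. With unlimited repeats, such adaptation is impossible.

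## 1 Introduction

A *spectral bandit* (Valko et al., 2014) is a bandit whose arms are the $N$ nodes of a graph and whose mean payoff has small Laplacian energy. The model was proposed for horizons $T<N$, with two aims. The regret should be governed by the Laplacian spectrum rather than by $N$, and the learner should not need to know how many eigenvectors matter.

The motivating applications are recommending movies and advertising to the members of a social network. The usual benchmark, however, recommends the single best movie $T$ times. One isolated spike of the payoff then decides the regret. On a two-dimensional lattice, at the natural smoothness level, this forces linear regret (Section 6).

We give each node a limited supply and compete with the best $T$ of the $M$ available items. Supply one forbids repeats, and supply $T$ is the original problem. We prove three results, all up to logarithmic factors.

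1. **The minimax regret of every graph** is given by a spectral formula (Theorem 1). Without repeats, it is at most $\sqrt{d_0T}$, where $d_0$ is the largest $d$ with $(d-1)\lambda_d\le C^2$ and $C^2$ bounds the energy. In the same normalization, the effective dimension of Valko et al. has $C^2T$ in place of $C^2$.
2. **The norm $C$ need not be known.** One algorithm is minimax optimal for all $C$ at once, up to an additive $\sqrt M$. This term is unavoidable in general (Theorem 2).
3. **The number $k$ of relevant eigenvectors need not be known.** When $T$ is of order $M$, regret $\sqrt{kT}$ is attainable for all $k$ at once, on every graph (Theorem 3).

## 2 Setting

Let $\mathcal G$ be a graph on $N$ nodes with weights $w_{uv}\ge0$ and Laplacian $\mathcal L$, whose eigenvalues are $\lambda_1\le\dots\le\lambda_N$. The *energy* of a function $g$ on the nodes is
$$\mathcal E(g)=g^{\mathsf T}\mathcal Lg=\sum_{u<v}w_{uv}(g(u)-g(v))^2 .$$
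Node $v$ carries $b_v\ge1$ *items*. Let $X$ be the set of items, let $M=|X|$, and assume $1\le T\le M/2$. We also read functions on nodes as functions on items.

The mean payoff $f$ is an unknown function from the nodes to $[-1,1]$. Item $x$ has reward $r_x=f(x)+\xi_x$, where the $\xi_x$ are independent, centered and $1$-sub-Gaussian. In round $t$ the learner pulls an unpulled item $x_t$ and observes its reward. The regret is
$$R_T=\max_{S\subseteq X,\ |S|=T}\ \sum_{x\in S}f(x)-\sum_{t=1}^Tf(x_t).$$
For $C>0$, the *minimax regret* $R^*(C)$ is the infimum over policies of the worst-case $\mathbb E R_T$ subject to $\mathcal E(f)\le C^2$. Our lower bounds use standard Gaussian noise.

Put $L=\lceil\log_2M\rceil+1$ and $\mathcal K=\{1,2,4,\dots,2^{L-1}\}$. The letter $c$ denotes sufficiently large universal constants, not always the same. We write $a\lesssim b$ for $a\le cL^cb$, and $a\approx b$ when this holds in both directions. Truncation to $[0,1]$ is denoted by $\operatorname{clip}$.

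## 3 Related Work

With unlimited repeats, Valko et al. (2014) obtain regret $\tilde O(\sqrt{dT})$ for their effective dimension $d$. Hanawal et al. (2015) and Kocák et al. (2020) give lower bounds on particular graphs. Ma and Scarlett (2026) show that information gain characterizes the regret for general kernels, up to logarithms. Their lower bound competes with one repeated action and does not apply to limited supply.

Vanchinathan et al. (2015) study the problem without repeats for kernels, and note that copies of items recover ordinary bandits. Their bound for GP-Select is $\tilde O(\sqrt T\log\det(I+K))$ on the unit ball of a kernel $K$. Ma et al. (2015) analyze active search on graphs through information gain. Neither work has a matching lower bound. Gaucher (2020) obtains matching bounds for Lipschitz payoffs on an interval under a margin condition, and observes that forbidding repeats can lower the regret.

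With repeats, adaptation has a polynomial price. This holds for smoothness (Locatelli and Carpentier, 2018; Hadiji, 2019), for kernels (Liu and Singh, 2023) and for nested linear models (Zhu and Nowak, 2022).

We borrow several tools.

- The lower bound adapts the spectral embedding argument for higher-order Cheeger inequalities (Lee et al., 2014) and uses classical ball growing. The new requirement is that the localized functions be *large*, and we meet it by peeling and re-reducing the graph.
- The sup-norm estimates split the spectrum in the spirit of Rumin (2010).
- Robust importance-weighted estimation follows Camilleri et al. (2021).
- The adaptive rules are of Lepski (1991) type. The quadratic test in Rule 3 follows Kong and Valiant (2018) and Foster et al. (2019).
- The necessity of $\sqrt M$ uses the argument of Lattimore (2015).

## 4 Spectral Bandits Without Repeats

### 4.1 Effective dimension

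For nonempty $S\subseteq X$, let $H_S\subseteq\mathbb R^S$ consist of the restrictions to $S$ of functions on nodes. For $g\in H_S$ put
$$\mathcal E_S(g)=\min\{\mathcal E(h):h|_S=g\}.$$
The minimizer, called the harmonic extension, can be chosen linear in $g$. Let $0=\lambda_1(S)\le\lambda_2(S)\le\cdots$ be the eigenvalues of $\mathcal E_S$. Let $q_1,q_2,\dots$ be eigenvectors, orthonormal in $\mathbb R^S$, with $q_1$ constant. Set $\lambda_k(S)=\infty$ for $k>\dim H_S$.

We use two standard facts. First, by the min-max principle, $\lambda_k(S')\ge\lambda_k(S)$ whenever $S'\subseteq S$. Second, $\mathcal E_S$ is the energy of a graph with nonnegative weights, the Kron reduction (Dörfler and Bullo, 2013). Hence $\sum_je^{-t\lambda_j(S)}q_jq_j^{\mathsf T}$ is a stochastic matrix for every $t\ge0$.

**Definition 1.** The *effective dimension* of $S$ is
$$d(S)=\max_{k\ge2}\ \min\left\{k,\ \frac{C^2}{\lambda_k(S)}\min\Big(1,\frac{kT}{|S|}\Big)\right\},$$
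with $1/0=\infty$ and $1/\infty=0$. Writing $T_s=\min(T,s)$, define
$$\Psi(S)=\min\Big\{T_{|S|},\sqrt{T_{|S|}\,d(S)}\Big\},\qquad \Psi^*=\max_{\emptyset\ne A\subseteq X}\ \min_{S\subseteq A,\ |S|\ge\frac34|A|}\Psi(S).$$

The minimum discards eigenvectors that live on few items. Some such step is necessary. With unit supply and very large clique weights, $k$ isolated nodes beside one clique have the same low spectrum as $k+1$ equal cliques. The regret is $O(k)$ for the first graph and of order $\sqrt{kT}$ for the second.

### 4.2 SpectralSelector

The algorithm uses phased elimination, as SpectralEliminator does. Its estimates, however, are allowed to be wrong on a controlled number of items.

**Cores.** For $k\ge2$ and $0<\eta\le1/4$, the procedure $\mathrm{Peel}(A,k,\eta)$ starts from $S_1=A$ and repeats the following steps.

1. If $\lambda_k(S_i)=\infty$, return $S_i$.
2. Let $F_i=(q_2,\dots,q_k)$ collect the eigenvectors of $S_i$. Sort the values $\|F_i(x)\|^2$, $x\in S_i$, as $a_1\ge a_2\ge\cdots$, and choose $j$ maximizing $ja_j$.
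3. Let $B_i$ be the top $j$ items, $\tau_i=a_j$, and $S_{i+1}=S_i\setminus B_i$.
4. If at least $\eta|A|$ items have been removed, return the set among $S_1,\dots,S_i$ with the largest $\lambda_k$.

The output has more than $(1-\eta)|A|$ items. Therefore
$$\mathrm{Core}(A)=\bigcap_{k\in\mathcal K,\ k\ge2}\mathrm{Peel}\big(A,k,\tfrac1{4L}\big)$$
has at least $\frac34|A|$ items. It does not depend on $C$.

**Smoothers.** Given $S$ and $k\in\mathcal K$ with $\lambda_{k+1}(S)>0$, let
$$t_k=L/\lambda_{k+1}(S),\qquad P_k=\sum_je^{-t_k\lambda_j(S)}q_jq_j^{\mathsf T}.$$
Then $0\preceq P_k\preceq I$ and $\operatorname{tr}P_k\le k+Me^{-L}\le2k$. Since $(1-e^{-u})^2\le u$ and $\mathcal E_S(f)\le C^2$,
$$\|f-P_kf\|_S^2\le LC^2/\lambda_{k+1}(S),\tag{1}$$
where $\|\cdot\|_S$ is the Euclidean norm on $S$.

Let $S^\circ$ be the set of $x\in S$ with $P_k(x,x)\le4Lk/|S|$ for all these $k$. By Markov's inequality, $|S^\circ|\ge|S|/2$. Call $k$ *affordable* at accuracy $\varepsilon$ if $|S|\ge cL^2k/\varepsilon^2$.

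To *draw* an item means to read its reward, pulling it only if it has not been pulled before. Draws are independent and with replacement, and sample sizes are rounded up.

> **Algorithm 1: Estimate$(A,\varepsilon)$.** While $A\ne\emptyset$:
> 1. Let $S=\mathrm{Core}(A)$ and choose $k\in\mathcal K$ by one of the rules below.
> 2. If $k$ is affordable, draw $cL$ groups of $cL^2k/\varepsilon^2$ uniform items $y\in S$. For $x\in S^\circ$, let $\hat f(x)$ be the median over the groups of the mean of $|S|P_k(x,y)r_y$. Otherwise set $\hat f=0$ on $S^\circ$.
> 3. Remove $S^\circ$ and all pulled items from $A$.

> **Algorithm 2: SpectralSelector.** Run epochs until $T$ pulls are made. An epoch that starts with $m$ pulls left ends as soon as it has made $\lceil m/4\rceil$ pulls.
> 1. Let $A_1$ be the set of all unpulled items.
> 2. For $j=1,\dots,L$, with $\varepsilon_j=2^{-j}$ and $m_j=\lceil m/2-jm/(4L)\rceil$:
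>    - Compute $\hat f=\mathrm{Estimate}(A_j,\varepsilon_j)$.
>    - Let $p_j$ be the $m_j$-th largest value of $\hat f$ on the unpulled items of $A_j$, or $-\infty$ if there are fewer.
>    - Let $A_{j+1}$ be the unpulled items of $A_j$ with $\hat f\ge p_j-26\varepsilon_j$.
> 3. Pull arbitrary items of $A_{L+1}$.

Each elimination keeps either all unpulled items or at least $\lceil m/4\rceil$ of them, so an epoch never runs out of items.

**Rule 1 (known $C$).** Choose the smallest $k\in\mathcal K$ with $k\ge d(S)$.

**Theorem 1.** *For every graph, all supplies, all $C>0$ and all $T\le M/2$,*
$$R^*(C)\approx\Psi^*.$$
*SpectralSelector with Rule 1 has $\mathbb ER_T\lesssim R^*(C)$ whenever $\mathcal E(f)\le C^2$.*

**Corollary 1.** *(a) If all $b_v=1$, then $R^*(C)\lesssim\sqrt{d_0T}$, where $d_0=\max\{d\le N:(d-1)\lambda_d\le C^2\}$.*

*(b) Suppose that $\mathcal G$ is connected, all $b_v=b$, and $\mathcal L$ has an orthonormal eigenbasis whose squared entries are at most $\nu/N$. Then, up to factors polynomial in $\nu$ and $L$,*
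$$R^*(C)\approx\min\{T,\sqrt{dT}\},\qquad d=\max_{2\le k\le N}\min\Big\{k,\ \frac{C^2}{\lambda_k}\min\Big(b,\frac{kT}N\Big)\Big\}.$$

### 4.3 Unknown smoothness

Because $P_k$ is stochastic, a single value $P_kf(x)$ can be measured with about $\varepsilon^{-2}$ pulls, however large $k$ is. A coarse smoother can therefore be checked cheaply against all finer ones.

**Rule 2 (unknown $C$).** Consider only affordable $k$ for which $P_k$ is defined. If there is none, set $\hat f=0$ on $S^\circ$. Otherwise select $\sigma=\lceil\varepsilon\sqrt{|S|}\rceil$ independent uniform *spots* in $S^\circ$. For each spot $x$ and each $k$, let $z_k(x)$ be the mean reward of $cL^2/\varepsilon^2$ draws from $P_k(x,\cdot)$. Choose the smallest $k$ such that, for every $k'>k$,
$$\#\{\text{spots with }|z_k-z_{k'}|>6\varepsilon\}\le cL\Big(1+\frac{\sigma k}{\varepsilon^2|S|}\Big).$$

**Theorem 2.** *SpectralSelector with Rule 2 does not use $C$. For every graph, every $C>0$ and every $f$ with $\mathcal E(f)\le C^2$, it has*
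$$\mathbb ER_T\lesssim R^*(C)+\sqrt M.$$
*For no $\gamma>0$ can a policy that does not use $C$ achieve this on all graphs and supplies with $M^{1/2-\gamma}$ in place of $\sqrt M$.*

Next, let $W_k$ be the span of the first $\min(k,N)$ eigenvectors of $\mathcal L$, and let $\beta_k=\min_{g\in W_k}\|f-g\|_X$.

**Rule 3 (unknown $k$).** Here $P_k$ is instead the orthogonal projection of $\mathbb R^S$ onto $W_k|_S$, and $S^\circ$ is defined from these matrices. Let $n=\lceil cL|S|/(\varepsilon\sqrt T)\rceil$. From $n$ uniform draws $y_i\in S$, form the vector $u=\frac{|S|}n\sum_ir_{y_i}e_{y_i}$, and let $u'$ be an independent copy. Let $U_{k,k'}$ be the median of $cL$ independent copies of $u^{\mathsf T}(P_{k'}-P_k)u'$. Choose the smallest $k\in\mathcal K$ such that, for every larger $k'\in\mathcal K$,
$$U_{k,k'}\le c\,\zeta_{k'},\qquad\text{where }\zeta_{k'}=Lk'+\varepsilon\sqrt{k'T}.$$

**Theorem 3.** *For every graph and every $f$ with values in $[-1,1]$, SpectralSelector with Rule 3 has*
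$$\mathbb ER_T\lesssim\min_{k\ge1}\big(\sqrt{kT}+\beta_k\sqrt T\big)+M/\sqrt T.$$

**Remark 1.** If $T\gtrsim M$ and $f\in W_k$, the bound is $\sqrt{kT}$. By Lemma 1 below, knowing $k\ge2$ cannot improve this on a graph with $k$ equal components. The proof of Theorem 3 applies to any nested feature spaces that end in the full space.

### 4.4 Computational complexity

Peel takes at most $M$ steps, each with one Schur complement and one eigendecomposition. There are $O(L^2)$ calls to Estimate, each with $O(L)$ iterations and accuracy at least $1/(4M)$. All three versions therefore run in time polynomial in $M$, with eigendecomposition taken as a primitive.

## 5 Analysis

The analysis has three parts. Small eigenvalues that survive peeling produce hard instances (Section 5.1). Estimate fails on few items (Section 5.2). Elimination turns this into a regret bound (Section 5.3). The lemmas are proved in the supplementary material.

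### 5.1 Lower bound

**Lemma 1.** *Suppose that $K\ge2$ functions from the nodes to $[0,1]$ have disjoint supports, and that each equals $1$ on at least $n>0$ items and has energy at most $\kappa$. With $T'=\min(T,Kn)$,*
$$R^*(C)\gtrsim\min\Big\{T',\ \sqrt{KT'},\ C\sqrt{nT'/\kappa},\ CT'/\sqrt\kappa\Big\}.$$

Definition 1 can be rewritten as $\Psi(S)=\max_{k\ge2}\psi(|S|,k,\lambda_k(S))$, where
$$\psi(s,k,\lambda)=\min\Big\{T_s,\ \sqrt{kT_s},\ C\sqrt{T_s/\lambda},\ CT_s\sqrt{k/(s\lambda)}\Big\}.$$

**Lemma 2.** *If $S=\mathrm{Peel}(A,k,\eta)$, then $R^*(C)\gtrsim\psi(|A|,k,\lambda_k(S))$, with a hidden factor polynomial in $L/\eta$.*

Let $\Gamma_0=\max_A\Psi(\mathrm{Core}(A))$. For $2\le k\le M$, let $k'$ be the largest power of two not exceeding $k$. By monotonicity,
$$\lambda_k(\mathrm{Core}(A))\ge\lambda_{k'}\big(\mathrm{Peel}(A,k',\tfrac1{4L})\big).$$
Changing $s$ or $k$ by a constant factor changes $\psi$ by a constant factor. Lemma 2 therefore gives
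$$\Psi^*\le\Gamma_0\lesssim R^*(C).\tag{2}$$

### 5.2 Estimation

Define $\Gamma=\Gamma_0$ for Rule 1 and $\Gamma=\Gamma_0+\sqrt M$ for Rule 2. For Rule 3, let $\Gamma$ be the right-hand side in Theorem 3. An item is *lost* in a call to Estimate if it is pulled or if $|\hat f-f|>13\varepsilon$ on it.

**Lemma 3.** *If $3L^2\Gamma/T\le\varepsilon\le1$, then with probability at least $1-M^{-10}$, given the past, a call to Estimate on a set of unpulled items loses at most*
$$n(\varepsilon)=cL^c\big(\Gamma/\varepsilon+1/\varepsilon^2\big)$$
*items.*

The next lemma will absorb the term $1/\varepsilon^2$.

**Lemma 4.** *Let $\mathcal E(f)\le C^2$ and $n\le T$. If $n$ items have $f\ge\theta$ and $n$ items have $f\le\theta-\delta$, where $\delta>0$, then $n\le\max\{(\Psi^*)^2,\,2\Psi^*/\delta\}$.*

### 5.3 Cumulative regret of SpectralSelector

*Proof of Theorems 1–3.* We first show that $\mathbb ER_T\lesssim\Gamma$ for each rule.

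**Decomposition.** Let $\theta_t$ be the $(T-t+1)$-th largest value of $f$ among the items available in round $t$. Pulling $x_t$ lowers the best attainable total by exactly $(\theta_t-f(x_t))_+$. Hence
$$R_T=\sum_t(\theta_t-f(x_t))_+ .$$
Fix one of the $O(L)$ epochs, and let $\theta$ be the $\lceil m/2\rceil$-th largest value of $f$ on $A_1$. Throughout the epoch, $\theta_t\le\theta$. So the epoch contributes at most $\int_0^2Z(\delta)\,d\delta$, where $Z(\delta)$ counts its pulls with $f<\theta-\delta$.

For every outcome,
$$Z(\delta)\le\max\{\Gamma^2,\,2\Gamma/\delta\}.\tag{3}$$
For Rule 1 this follows from Lemma 4 and $\Psi^*\le\Gamma$. For the other rules, $\Gamma^2\ge T$.

If $\Gamma<1$, then (3) gives $Z(\delta)\le 2\Gamma/\delta$ for all $\delta$, and $Z(\delta)=0$ for $\delta>2\Gamma$. Since $Z\le T$, the integral is $\lesssim\Gamma$.

Now assume $\Gamma\ge1$. Failures of Lemma 3 contribute $\lesssim1$ to the expected regret, so we may assume that none occurs. A call cut short by the end of its epoch pulls no more items than its completion would.

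**Elimination.** Put $n_j=n(\varepsilon_j)\ge1$, $n_0=0$ and $m_0=\lceil m/2\rceil$. Call $j\ge1$ *valid* if
$$j\le L,\qquad\varepsilon_j\ge3L^2\Gamma/T,\qquad n_j\le m/(12L).$$
The valid indices form an initial segment. For valid $j$ we have $m_{j-1}-m_j\ge m/(4L)-1\ge n_{j-1}+n_j$.

Call an item *good* if $f\ge\theta$. We claim that $A_{j+1}$ contains at least $m_j-n_j$ good items, for $j=0$ and for every completed valid phase $j$. The case $j=0$ is the definition of $\theta$.

By induction, $A_j$ has at least $m_j+n_j$ good items. At least $m_j$ of them are not lost, and so
$$p_j\ge\theta-13\varepsilon_j.\tag{4}$$
If $p_j\le\theta+13\varepsilon_j$, all of these items survive. Otherwise the $m_j$ items with the highest estimates survive, and those among them that are not lost are good. This proves the claim.

By (4), every item of $A_{j+1}$ that was not lost in phase $j$ has $f\ge\theta-52\varepsilon_j$. All later pulls of the epoch lie in $A_{j+1}$. Thus for valid $j$,
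$$Z(52\varepsilon_j)\le n_1+\dots+n_j+n_j\lesssim n_j.$$
This also holds if the epoch ends before phase $j$ does. If $j$ is not valid, the failed condition gives $m\lesssim n_j$, and the bound is trivial. So $Z(\delta)\lesssim\Gamma/\delta+1/\delta^2$ for all $\delta\in(0,2]$.

Together with (3),
$$Z(\delta)\lesssim\Gamma/\delta+\min(\delta^{-2},\Gamma^2)\le2\Gamma/\delta .$$
Integrating, with $Z\le T$ on $(0,1/T)$, gives $\mathbb ER_T\lesssim\Gamma$.

**The three theorems.** This bound is Theorem 3. With (2), it gives the upper bound of Theorem 2 and the guarantee for Rule 1.

Neither Lemma 3 nor the argument above uses any property of $\mathrm{Core}(A)$ other than its size. Replace it by the subset attaining the minimum in Definition 1. Then $\Gamma_0=\Psi^*$, so $R^*(C)\lesssim\Psi^*$. The reverse inequality is (2).

The last assertion of Theorem 2 is proved in the supplementary material. ∎

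## 6 Examples

Consider the discrete torus of fixed dimension $D$ with $N$ nodes. Here $\nu=2$, and $\lambda_k$ is of order $(k/N)^{2/D}$ for $k\ge2$. Take $C^2=N^{1-2/D}$, which is the order of the energy of a Lipschitz function sampled on the grid. For $T=\lfloor N/2\rfloor$, Corollary 1 gives the following rates.

| Supply | $D=1$ | $D\ge2$ |
|---|---|---|
| Unlimited repeats ($b=T$) | $T^{3/4}$ | $T$ |
| No repeats ($b=1$) | $T^{2/3}$ | $T^{(D+1)/(D+2)}$ |

For $D\ge2$, no algorithm learns under the original benchmark. The log-determinant in the GP-Select bound is at least of order $N$, so that bound is also vacuous. SpectralSelector has sublinear regret without repeats.

For $D\ge2$, $b=1$ and any $T\le N/2$, the corollary gives
$$R^*(C)\approx\min\Big\{T,\sqrt{TN^{D/(D+2)}}\Big\}.$$
This is either of order $T$ or at least $\sqrt N$. Hence Rule 2 attains it at every such horizon without knowing $C$.

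## 7 Conclusion

When items are in limited supply, the spectra of the reduced Laplacians determine the minimax regret on every graph. When a constant fraction of the items is used, the learner needs neither the norm of the payoff nor the number of relevant eigenvectors.

We have not optimized the logarithmic factors. We have not treated vanishing noise or $T$ close to $M$. We also do not know whether the term $M/\sqrt T$ in Theorem 3 is necessary when $T\ll M$.

## Supplementary Material

### Lower bound

*Proof of Lemma 1.* Call the given functions *bumps*. The *plateau* of a bump is the set of items where it equals $1$.

**Regularization.** For a bump $h$ and $1\le i\le L+1$, let $N_i$ count the items with $h\ge i/(L+1)$. Since $1\le N_i<2^L$, some $i\le L$ has $N_i\le2N_{i+1}$. Replace $h$ by $\operatorname{clip}((L+1)h-i)$. Its support is now at most twice as large as its plateau, and its energy is at most $(L+1)^2\kappa$.

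Keep the $\lfloor K/2\rfloor$ bumps with the smallest supports. Among these, keep the largest class whose plateau sizes lie in one dyadic interval. The claimed bound is nondecreasing in $n$ and tolerates logarithmic changes in $K$ and $\kappa$. After renaming, we may therefore assume:

- $K\ge1$ and $n$ is an integer;
- plateaus have at least $n$ items and supports have at most $4n$;
- at least $M/2\ge T$ items lie outside all supports.

We will use $J\le2\max(1,T'/n)$ bumps at a time, with height
$$\varepsilon=\tfrac1{256}\min\big\{1,\ \sqrt{K/T'},\ C/\sqrt{J\kappa}\big\}.$$
An edge meets at most two supports, so any signed sum of these has energy at most $2\varepsilon^2J\kappa\le C^2$. It suffices to prove that the regret is at least $\varepsilon T'/128$.

**Case 1: $K\ge256\lceil T/n\rceil$.** Here $T'=T$. Take $J=\lceil T/n\rceil$, and form $J$ groups of $g=\lfloor K/J\rfloor\ge256$ bumps. Activate one uniformly random bump in each group, and let $f$ be $\varepsilon$ times their sum. The optimal total is $\varepsilon T$.

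Let $Y_j$ count the pulls in the active support of group $j$. Any support receives at most $\min(4n,T)\le8T/J$ pulls. Let $Y_j'$ count only those among the first $H=\lfloor32T/J\rfloor$ pulls in the group. At most $J/32$ groups receive more than $H$ pulls, so
$$\sum_jY_j\le\sum_jY_j'+T/4.$$

Fix the other groups, and stop the history at the $H$-th pull in group $j$. Let $a_i$ be the expected number of pulls in support $i$ up to that time when no bump of the group is active. Then $\sum_ia_i\le H$. The KL divergence to the instance in which bump $i$ is active is at most $\varepsilon^2a_i/2$. By Pinsker's and Jensen's inequalities,
$$\mathbb EY_j'\le\frac Hg+\frac{8T}J\cdot\frac\varepsilon2\sqrt{\frac Hg}\le\frac T{4J},$$
because $H/g\le T/(8J)$ and $H/g\le64T/K$. So the learner collects at most $\varepsilon T/2$ in expectation.

**Case 2: $K<256\lceil T/n\rceil$.** Take $J=\max\{1,\min(K,\lfloor T/(4n)\rfloor)\}$ and $\bar n=\min(n,T)$. Then $J\ge K/2048$ and $T'/8\le J\bar n\le T'$, so $\varepsilon^2\bar n\le1$.

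Let $f=\varepsilon\sum_{j\le J}s_jh_j$ with independent uniform signs, and put $Y_j=\sum_th_j(x_t)$. Then
$$R_T\ge\varepsilon\sum_{s_j=1}(\bar n-Y_j)_++\varepsilon\sum_{s_j=-1}Y_j.$$
For $J=1$ this is immediate. For $J>1$ we have $4nJ\le T$, so the optimum takes all positive items and fills up with zeros.

Fix the other signs, and write $\mathbb P_\pm$ for the law under $s_j=\pm1$. Suppose that $\mathbb E_-Y_j\le\bar n/8$. Then $\mathrm{KL}(\mathbb P_-,\mathbb P_+)\le2\varepsilon^2\mathbb E_-Y_j\le1/4$. Markov's and Pinsker's inequalities give $\mathbb P_+(Y_j\le\bar n/2)\ge1/4$, and hence $\mathbb E_+(\bar n-Y_j)_+\ge\bar n/8$.

Either way, bump $j$ contributes at least $\varepsilon\bar n/16$ in expectation. The total is at least $\varepsilon T'/128$. ∎

*Proof of Lemma 2.* In this proof, hidden factors may depend polynomially on $1/\eta$. Let $s=|A|$ and $\lambda=\lambda_k(S)$, which we may assume finite. By Lemma 1, it suffices to find $K\ge2$ bumps with
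$$K\gtrsim k,\qquad n\gtrsim s/k,\qquad\kappa\lesssim\lambda s/k.$$

At each step of Peel, $\lambda_k(S_i)\le\lambda$. Also $a_j\le|B_i|\tau_i/j$ for all $j$, so
$$k-1=\sum_ja_j\le L|B_i|\tau_i.\tag{5}$$
Extend each $F_i$ harmonically to all nodes, and define a pseudometric by
$$\rho(u,v)^2=\sum_i\|F_i(u)-F_i(v)\|^2/\tau_i.$$
By (5) and the disjointness of the $B_i$,
$$\sum_{u<v}w_{uv}\rho(u,v)^2\le\sum_i\frac{\lambda(k-1)}{\tau_i}\le L\lambda s.\tag{6}$$

Let $B=\bigcup_iB_i$, so that $|B|\ge\eta s$. Let $n_0=\max_i4/\tau_i$, which is at most $4Ls/(k-1)$ by (5).

*Every $U\subseteq B$ of $\rho$-diameter at most $1/2$ has at most $n_0$ items.* To see this, take $x\in U$ from the earliest $B_i$ that meets $U$. Then $U\subseteq S_i$. With $e=F_i(x)/\|F_i(x)\|$, every $y\in U$ has $\langle F_i(y),e\rangle\ge\sqrt{\tau_i}/2$. Orthonormality gives $\sum_{y\in S_i}\langle F_i(y),e\rangle^2=1$, so $|U|\le4/\tau_i$.

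**Case 1: $n_0\le\eta s/16$.** Put $n=\min\{\eta s/16,\,4Ls/(k-1)\}\ge n_0$ and $\delta=1/(4L)$.

Pick a remaining item of $B$, and consider balls around it within the remaining items. Since $M<2^L$, there is $j<L$ such that the ball of radius $(j+1)\delta$ has at most twice as many items as the ball of radius $j\delta$. Record the smaller ball as a cluster, delete the larger ball, and repeat.

The clusters are more than $\delta$ apart and cover at least half of $B$. Each has diameter at most $1/2$, and so has at most $n$ items. Merge them greedily into sets $U_1,\dots,U_{K'}$ with sizes in $[n,2n)$, discarding fewer than $n$ items. Then
$$K'\ge\max\{4,\ \eta s/(8n)\}\gtrsim k.$$

The functions $h_j(v)=(1-2\rho(v,U_j)/\delta)_+$ have disjoint supports, equal $1$ on $U_j$, and are $8L$-Lipschitz for $\rho$. An edge meets at most two supports, so (6) gives $\sum_j\mathcal E(h_j)\le128L^3\lambda s$. The half of these functions with the smallest energies are the required bumps.

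**Case 2: some $\tau_i<64/(\eta s)$.** By (5), $k\lesssim1$ and $|B_i|\gtrsim s$. Also by (5), at every item of $B_i$ some coordinate of $F_i$ has absolute value at least $a=(Ls)^{-1/2}$. So some $q=\pm q_j$, with $2\le j\le k$, is at least $a$ on $n'\gtrsim s$ items.

On $S_i$, the function $q$ has sum zero and norm one. By Cauchy–Schwarz, it is negative on at least $(an')^2\gtrsim s$ items. Extend $q$ harmonically. Then $\operatorname{clip}(2q/a-1)$ and $\operatorname{clip}(1-2q/a)$ are two bumps with plateaus of size $\gtrsim s$ and energy at most $4L\lambda s$. ∎

### Estimation

*Proof of Lemma 3.* Each iteration removes at least $3/8$ of $A$, so there are $O(L)$ iterations and it suffices to treat one. Its set $S$ is determined by the past and consists of unpulled items. The noise on $S$ is therefore still independent and sub-Gaussian. Each concentration statement below fails with probability at most $M^{-c}$, and we take a union bound.

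By sub-Gaussianity and $P_k^2\preceq P_k$,
$$\max_{y\in S}r_y^2\le cL,\qquad|P_k\xi(x)|^2\le cL\,P_k(x,x)\quad\text{for all }x,k.$$
Thus $|P_k\xi|\le\varepsilon$ on $S^\circ$ for affordable $k$. Now condition on the rewards, so that only the draws are random.

For $x\in S^\circ$ and uniform $y$, the variable $|S|P_k(x,y)r_y$ has mean $P_kr(x)$. Its second moment is at most $cL|S|P_k(x,x)\le cL^2k$. The median of means therefore satisfies
$$|\hat f-P_kf|\le2\varepsilon\quad\text{on }S^\circ.\tag{7}$$
This takes $\lesssim\min(|S|,k/\varepsilon^2)$ pulls. If $k$ is not affordable, $|S|$ itself obeys this bound.

For Rules 1 and 2, write $d=d(S)$. We have
$$\min(|S|,\,d/\varepsilon^2)\le\Gamma/\varepsilon.\tag{8}$$
Indeed, if $|S|\le T$, then $d\le|S|$ gives $\Psi(S)=\sqrt{|S|d}$, and (8) follows by taking a geometric mean. If $|S|>T$, then $\Psi(S)\le\Gamma<T$ gives $d\le\Gamma^2/T\le\Gamma\varepsilon$.

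**Rule 1.** For $k'\ge k$ we have $k'+1>d$, so Definition 1 gives
$$C^2/\lambda_{k'+1}(S)\le d\max\{1,\ |S|/(k'T)\}.$$
In particular $P_{k'}$ is defined. Let $\bar k$ be the smallest element of $\mathcal K$ that is at least $\max(k,|S|/T)$. By (1), $|f-P_{\bar k}f|\le\varepsilon$ outside $Ld/\varepsilon^2$ items.

Take $k'\in\mathcal K$ with $k\le k'<\bar k$, which forces $k'<|S|/T$. The matrix $Q=P_{2k'}-P_{k'}$ is positive semidefinite, and $f^{\mathsf T}Qf\le t_{k'}C^2$. For $x\in S^\circ$, Cauchy–Schwarz gives
$$|Qf(x)|^2\le Q(x,x)\,f^{\mathsf T}Qf\le\frac{8Lk'}{|S|}\cdot\frac{Ld|S|}{k'T}=\frac{8L^2d}T\le\frac{8L^2\Gamma^2}{T^2}.$$
Summing over $k'$ shows that $|P_{\bar k}f-P_kf|\le3L^2\Gamma/T\le\varepsilon$ on $S^\circ$.

By (7), the number of lost items is $\lesssim\min(|S|,(d+1)/\varepsilon^2)$. Now apply (8).

**Rule 2.** Let $k_*$ be the smallest $k\in\mathcal K$ with $C^2\le k\lambda_{k+1}(S)$. If $k_*\ge2$, then $k=k_*/2$ violates this inequality, so $d\ge k\min(1,kT/|S|)$. Hence
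$$k_*\le2(1+d+|S|/T).$$
Since $M\le\Gamma^2$, we have $|S|/(T\varepsilon^2)\le\Gamma/\varepsilon$. By (8), it is therefore enough to lose
$$\lesssim\min(|S|,k_*/\varepsilon^2)+\sqrt{|S|}/\varepsilon+1/\varepsilon^2$$
items. This is trivial if $k_*$ is not affordable, so assume that it is.

The spot checks use $\lesssim\sigma/\varepsilon^2$ pulls. By Hoeffding's inequality and $|P_k\xi|\le\varepsilon$, we have $|z_k-P_kf|\le2\varepsilon$ at all spots. By (1), for each $k'\ge k_*$, we have $|P_{k'}f-f|\le\varepsilon$ outside $Lk_*/\varepsilon^2$ items.

A spot with $|z_{k_*}-z_{k'}|>6\varepsilon$ must thus lie in a fixed set of at most $2Lk_*/\varepsilon^2$ items. By the Chernoff bound, $k_*$ passes the test. The chosen $k$ is therefore at most $k_*$.

Every spot with $|P_kf-P_{k_*}f|>10\varepsilon$ is counted in the test of $k$ against $k_*$. By the lower-tail Chernoff bound, applied to all pairs of indices, the number of such items in $S^\circ$ is
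$$\lesssim|S|/\sigma+k/\varepsilon^2\le\sqrt{|S|}/\varepsilon+k_*/\varepsilon^2.$$
Outside these items and the exceptional items of $P_{k_*}$, (7) bounds the error by $2\varepsilon+10\varepsilon+\varepsilon$.

**Rule 3.** Let $k_*$ be the smallest $k\in\mathcal K$ with $\beta_k^2\le k$. Since $\beta_k$ is nonincreasing,
$$k_*\le2\min_k\max(k,\beta_k^2)\le2\Gamma^2/T.$$
The test uses $\lesssim1+M/(\varepsilon\sqrt T)\le1+\Gamma/\varepsilon$ pulls.

For $k<k'$, the matrix $Q=P_{k'}-P_k$ is a projection of rank at most $k'$. By sub-Gaussianity in an orthonormal basis, we may add the event $\|Q\xi\|^2\le cLk'$ to those above.

Given the rewards, $u$ has mean $r$ and covariance $\Sigma\preceq\alpha I$, where $\alpha=\varepsilon\sqrt T$. So $u^{\mathsf T}Qu'$ has mean $\|Qr\|^2$ and variance
$$\operatorname{tr}(Q\Sigma Q\Sigma)+2r^{\mathsf T}Q\Sigma Qr\le\alpha^2k'+2\alpha\|Qr\|^2.$$
The median lies within two standard deviations of the mean, hence within $\|Qr\|^2/2+6\alpha\sqrt{k'}$ of it. Consequently,
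$$\tfrac14\|Qf\|^2-c\,\zeta_{k'}\le U_{k,k'}\le3\|Qf\|^2+c\,\zeta_{k'}.$$

For $k=k_*$ we have $\|Qf\|^2\le\beta_{k_*}^2\le k_*$. So $k_*$ passes the test when its constant is large enough. The chosen $k$ is at most $k_*$, and its test against $k_*$ gives
$$\|f-P_kf\|_S^2=\|f-P_{k_*}f\|_S^2+\|(P_{k_*}-P_k)f\|_S^2\le c\,\zeta_{k_*}.$$
By (7), the number of further lost items is $\lesssim k_*/\varepsilon^2+\sqrt{k_*T}/\varepsilon$. This is $\lesssim\Gamma/\varepsilon$, because $\varepsilon\ge\Gamma/T$. ∎

*Proof of Lemma 4.* Let $A$ consist of the $2n$ items. Any $S\subseteq A$ with $|S|\ge3n/2$ contains at least $n/2$ items of each kind. The squared distance in $\mathbb R^S$ from $f$ to the constants is thus at least $n\delta^2/4$, and so $C^2/\lambda_2(S)\ge n\delta^2/4$.

Since $|S|\le2T$, we get $d(S)\ge\min(2,n\delta^2/4)$. Hence $\Psi^*\ge\min(\sqrt n,\,n\delta/2)$. ∎

### Effective dimension

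*Proof of Corollary 1.* (a) We have $\lambda_k(S)\ge\lambda_k$, and $C^2/\lambda_k<d_0$ for $k>d_0$. So $d(S)\le d_0$ for every $S$.

(b) The set $X$ has eigenvalues $\mu_j=\lambda_j/b$ and eigenvectors $u_j$ with $u_j(x)^2\le\nu/M$. Thus $d=d(X)$, and the claim is $R^*(C)\approx\Psi(X)$.

For the lower bound, run $\mathrm{Peel}(X,k,1/(4\nu L))$ with this eigenbasis. Since $\tau_1\le\nu(k-1)/M$, (5) gives $|B_1|\ge M/(\nu L)$. Peel stops after one step and returns $X$, so Lemma 2 applies for each $k$.

For the upper bound, we show that $d(S)\lesssim\nu d$ for all $S$. Let $k_0=\max(1,\lfloor d\rfloor)$. For $j>k_0$,
$$C^2/\mu_j\le d\max\{1,\ M/(jT)\}.$$
Indices $2\le k<2k_0$ contribute at most $2d$ to $d(S)$. So let $k\ge2k_0$ with $\lambda_k(S)<\infty$.

In the span of the harmonic extensions of the first $k$ eigenvectors of $S$, choose $k-k_0\ge k/2$ functions $g_i$ that are orthogonal to $u_1,\dots,u_{k_0}$ and orthonormal for $\mathcal E$. Each has $\|g_i\|_S^2\ge1/\lambda_k(S)$.

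Split $g_i=g_i'+g_i''$ into its components along the $u_j$ with $j\le M/T$ and with $j>M/T$. Then $\|g_i''\|_S^2\le d/C^2$. By Bessel's inequality,
$$\sum_ig_i'(x)^2\le\sum_{k_0<j\le M/T}\frac{u_j(x)^2}{\mu_j}\le\frac{\nu Ld}{C^2T}.$$
Summing over $x\in S$ and averaging over $i$ gives
$$\frac{C^2}{\lambda_k(S)}\le4\nu Ld\,\frac{|S|}{kT}+2d.$$
Hence $d(S)\le(4\nu L+2)d$, and Theorem 1 completes the proof. ∎

### The price of adaptation

*Proof of the last assertion of Theorem 2.* Take an isolated node together with a unit-weight star with $K=\lceil\sqrt T\rceil$ leaves. Give every node supply $T$, so that $M=(K+2)T$.

Always $d(S)\le K+2$, so $R^*(1)\lesssim\sqrt M$. For $C=T^{-1/2}$, the identity $\lambda_3(X)=1/T$ gives $d(S)\le2$, so $R^*(T^{-1/2})\lesssim\sqrt T$.

Suppose that a policy has the improved guarantee, where we may assume $\gamma\le1/6$. For large $T$, its regret on every function of zero energy is then at most $\rho=M^{(1-\gamma)/2}$.

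Put $\Delta=K/(8\rho)\le1/2$. Let $f_0$ equal $\Delta$ on the isolated node and $0$ elsewhere. Under $f_0$, some leaf is pulled at most $\rho/(K\Delta)\le T/8$ times in expectation.

Raise the payoff of this leaf to $2\Delta$. The new function has energy at most $1$, and the KL divergence between the two histories is at most $2\Delta\rho/K=1/4$. By Markov's and Pinsker's inequalities, with probability at least $1/4$ the leaf is still pulled at most $T/2$ times.

The regret is therefore at least $\Delta T/8=KT/(64\rho)$, which is of order $M^{(1+\gamma)/2}$. This contradicts the guarantee for $C=1$. ∎
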